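\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newlist{specs}{enumerate}{1}
\setlist[specs]{label=\textnormal{(\alph*)}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Loss}{\mathcal{L}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\pr}{\mathbb{P}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclarePairedDelimiter{\inn}{\langle}{\rangle}

\title{Tester-Learners for Halfspaces without a Poincar\'e Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

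\begin{document}
\maketitle

\begin{abstract}
We give tester-learners for origin-centered halfspaces in $\R^d$ that accept \emph{every} nice marginal, where niceness is a condition on two-dimensional projections only and allows polynomial tails. The universal tester-learner of Gollakota, Klivans, Stavropoulos and Vasilyan needs a Poincar\'e inequality in addition. For any fixed $\tau>0$ and any $\alpha\ge1$, our algorithm achieves error $O(\alpha)\cdot\opt+\eps$ in time $d^{O(1+d^{1/2+\tau}/\alpha^2)}\poly(1/\eps)$, using polynomially many samples. In particular, it attains approximation ratio $d^{1/4+\tau}$ in polynomial time and a constant ratio in time $2^{O(d^{1/2+\tau})}\poly(1/\eps)$.

Our tests rest on new worst-case certificates for fourth moments, built from long products of random matrices. These also approximate the $2\to4$ norm of any $N\times d$ matrix within a factor $d^{1/12}$ in polynomial time, improving the recent factor $d^{1/8}$ of Hopkins and Tiegel, and within a constant factor in time $2^{O(d^{1/2+\tau})}\poly(N)$.
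\end{abstract}

\section{Introduction}

This paper concerns testable learning, a model introduced by Rubinfeld and Vasilyan \cite{RV23}. Efficient agnostic learners rely on assumptions about the marginal distribution, and they can fail silently when those assumptions are false. A tester-learner may refuse its input, but any hypothesis that it does return must be good. Gollakota, Klivans, Stavropoulos and Vasilyan \cite{GKSV23} proposed the following version, in which a whole family of marginals must be accepted.

\begin{definition}[Universal Tester-Learner \cite{GKSV23}]
Let $\mathcal D$ be a family of distributions on $\R^d$. Consider an algorithm that draws examples from an arbitrary distribution on $\R^d\times\{\pm1\}$ and either rejects or returns a hypothesis $h$. Let $\opt=\inf_{w\ne0}\pr[y\ne\sign\inn{w,x}]$. The algorithm is a \emph{universal tester-learner} for origin-centered halfspaces with respect to $\mathcal D$, with error $K\cdot\opt+\eps$ and failure probability $\delta$, if:
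\begin{specs}
\item (Soundness.) The probability that it returns an $h$ with $\pr[h(x)\ne y]>K\cdot\opt+\eps$ is at most $\delta$.
\item (Completeness.) If the marginal belongs to $\mathcal D$, the probability that it rejects is at most $\delta$.
\end{specs}
We call $K$ the \emph{approximation ratio}.
\end{definition}

The main theorem of \cite{GKSV23} gives a constant ratio in polynomial time for marginals with two properties. The first is \emph{niceness} (Definition~\ref{def:nice}), which bounds the densities of two-dimensional projections. The second is a bounded Poincar\'e constant. Niceness alone suffices for learning \cite{DKTZ20}. The Poincar\'e inequality serves only the tester, by supplying a sum-of-squares certificate for fourth moments \cite{KS17}. It is a substantial restriction: it forces exponential tails and is not preserved under mixtures, while the nice distributions include heavy-tailed laws and are closed under mixtures. Whether efficient testable guarantees exist under niceness alone was left open in \cite{GKSV23}.

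We ask a quantitative question: \emph{what ratio can be certified from niceness alone, and in how much time?} With no assumption at all, guessing a noise-free subsample in the manner of Kearns and Li \cite{KL93} gives ratio $\alpha$ in time $2^{\widetilde O(d/\alpha)}\poly(d/\eps)$. It is not obvious that niceness helps, since it quantifies over all planes in $\R^d$ and comes with no known short certificate. We show that it helps at every running time.

\begin{theorem}[Universal Tester-Learner for Nice Marginals; formally stated as Theorem~\ref{thm:main}]\label{thm:intro}
Fix $\tau>0$. For every $\alpha\ge1$, origin-centered halfspaces have a universal tester-learner with respect to all $\Theta(1)$-nice marginals, with error $O(\alpha)\cdot\opt+\eps$, sample complexity $\poly(d/\eps)$ and running time
\[
d^{O(1+d^{1/2+\tau}/\alpha^2)}\cdot\poly(1/\eps).
\]
Since $\tau$ is arbitrary, error $O(d^{1/4+\tau})\cdot\opt+\eps$ is achievable in time $\poly(d/\eps)$, and error $O(\opt)+\eps$ is achievable in time $2^{O(d^{1/2+\tau})}\poly(1/\eps)$.
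\end{theorem}

Our certificates apply to arbitrary point sets, so they also say something about the $2\to4$ norm $\|X\|_{2\to4}=\max_{\|v\|_2=1}\|Xv\|_4$. Hopkins and Tiegel \cite{HT26} recently approximated this norm within $d^{1/8}$ in polynomial time, and asked whether a better factor is possible in polynomial or quasi-polynomial time. It is.

\begin{theorem}[Approximating the $2\to4$ Norm; formally stated as Theorem~\ref{thm:norm}]\label{thm:intro-norm}
The $2\to4$ norm of an $N\times d$ matrix can be approximated within a factor $d^{1/12}$ in time $\poly(N,d)$. For every fixed $\tau>0$, it can be approximated within a constant factor in time $2^{O(d^{1/2+\tau})}\poly(N)$.
\end{theorem}

We do not obtain a constant ratio in polynomial time, and we do not claim that our exponents are optimal.

\paragraph{Technical Overview}
The learner finds an approximate stationary point $u$ of one surrogate loss, which vanishes when the margin $y\inn{u,x}$ exceeds $1$ and grows logarithmically when it is negative. Let $b$ be the fraction of examples with margin below $1$, so that $u$ has error at most $b$. Each of these examples contributes to the negative gradient a positive multiple of $yx$. After a linear change of coordinates, call this contribution $z$. By stationarity, the vectors $z$ have mean nearly zero. If every open halfspace through the origin contains a $1/K$ fraction of them, then every classifier errs on a $b/K$ fraction of the sample, and the ratio of $u$ is at most $K$. The whole test is therefore a lower bound on the \emph{halfspace depth} of the origin.

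When the marginal is nice, every $f=\inn{v,z}$ with $|v|=1$ has second and fourth moments of constant order, and this implies constant depth. The difficulty is to certify it. Think of a bad direction as one in which $|f|\approx\sqrt K$ on a $1/K$ fraction of the points and $f\approx0$ elsewhere. Then $\E f^4\approx K$ and $\E|f|\approx K^{-1/2}$. The algorithm of \cite{HT26} excludes such directions when $K\gg\sqrt d$. We go further in three steps.

First, let $T=\E z^{\otimes4}$ and $M_v=T(v,v,\cdot,\cdot)$. The form $Y(v)=v^\top M_v^nv$ has degree $2n+2$, and its value in a bad direction is at least about $K^n$. Although $\|T\|_F$ can be as large as $d$, the Frobenius norm of $Y$ grows only by a factor $\sqrt d$ with each copy of $T$.

Second, we exploit the smallness of $\E|f|$. If all directions are good, then any tensor $Y$ of order $r$ equals $\E[H(z_1,\dots,z_r)\,z_1\otimes\dots\otimes z_r]$ for some $H$ bounded by $C^r\|Y\|_F$. A linear program finds $H$, and this proves that $Y(v)\le C^r\|Y\|_F(\E|f|)^r$ for all $v$. For a bad direction and large $n$, it follows that $K\lesssim\sqrt d/K$, that is, $K\lesssim d^{1/4}$.

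Third, we replace $Y$ by a power $Y^p$. Symmetrizing its coefficient tensor gains a factor $p$ per copy of $T$, provided that we first remove the large eigenvalues of $T$, viewed as a $d^2\times d^2$ matrix. We certify the removed part separately. The outcome is $K^2p\lesssim\sqrt d$, which is the tradeoff in Theorem~\ref{thm:intro}. Both parts are analyzed through products of independent random matrices $M$. The growth of such a product is controlled by $|Mu|$ for a fixed vector $u$, which is much easier to bound than $\|M\|_\op$.

\paragraph{Related Work}
The first tester-learners for halfspaces \cite{RV23,GKK23} achieve error $\opt+\eps$ in time $d^{\poly(1/\eps)}$ for a fixed light-tailed target. Polynomial-time algorithms with error $O(\opt)+\eps$ for the Gaussian target appear in \cite{GKSV24,DKK23}. The ratio stated in \cite{GKSV23} is $\poly(\lambda)(1+\gamma^4)$ for $\lambda$-nice marginals with Poincar\'e constant $\gamma$. Dimension-free moment certificates have since been found for all subgaussian \cite{DHPT25} and all log-concave \cite{Sto26} distributions, and proofs of the Kannan--Lov\'asz--Simonovits conjecture have appeared (see \cite{BKL26}). These results all require light tails. We know of no earlier tester that accepts all nice marginals and improves on the distribution-free ratio.

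Our learner follows the non-convex approach of \cite{DKTZ20}. Weighting examples inversely to their margin, and using reweighted means as certificates, are ideas from learning with Massart and Tsybakov noise \cite{CKMY20,DKK20}.

For the $2\to4$ norm, Barak et al.\ \cite{BBH12} ruled out constant factors in polynomial time under the exponential time hypothesis, and gave a constant-gap algorithm with running time $2^{\widetilde O(\sqrt N)}$ (see also \cite{JWX26}). An isotropic point set with bounded fourth moments has $N=\Omega(d^2)$ points, so in our setting that time is exponential in $d$. The $2^{\widetilde O(\sqrt d)}$-time algorithms for best separable state \cite{BKS17,AHR26,JWX26} assume perfect completeness, which we do not have. The hardness of the related $\ell_1$ versus $\ell_2$ distortion problem is studied in \cite{Bha26}.

Several of our ingredients have precedents. Hopkins and Tiegel suggested using higher Schatten norms of $M_v$. Linear programming finds sparse vectors in a subspace up to the threshold $K\approx\sqrt d$ \cite{DH14}, and our program is a tensor version of this idea. Bounding a form through a Euclidean norm of its powers goes back at least to \cite{Bar02}; see also \cite{BGG17}. Sums of squares of quadratic forms like our removed part were optimized using covering nets in \cite{BH15}. Lemma~\ref{lem:radius} is a standard fact about the $p$-radius of a family of matrices \cite{Pro97,BN05}.

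\section{Preliminaries}

\paragraph{Notation and Terminology}
Throughout, $d\ge2$ and $|\cdot|$ is the Euclidean norm. The letter $C$ denotes a universal constant that may change from line to line, and a subscript, as in $C_\tau$ or $O_\tau$, indicates dependence on a parameter. We write $\|W\|_{L^p}=(\E|W|^p)^{1/p}$. For a finite multiset $Z$, the symbols $\E_Z$ and $\pr_Z$ refer to independent uniform elements $z,z',z_1,z_2,\dots$ of $Z$. For $Z\subset\R^d$ we set
\[
\kappa(Z)=\max_{|v|=1}\E_Z\inn{v,z}^4 .
\]
If $Z$ consists of the $N$ rows of $X$, then $\|X\|_{2\to4}^4=N\kappa(Z)$.

We view tensors as multilinear maps. If $T$ is a symmetric tensor of order four, then $T(a)$ is a tensor of order three and $T(a,b)$ is a matrix. A \emph{form} is a homogeneous polynomial. We identify a form $G$ of degree $q$ with the symmetric tensor satisfying $G(v)=\inn{G,v^{\otimes q}}$, and $\|G\|_F$ is the Frobenius norm of that tensor. As is customary, we ignore numerical precision and treat eigendecompositions and linear programs as exactly solvable in polynomial time.

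\paragraph{Definitions and Distributional Assumptions}
The following is our only assumption, and it is needed only for completeness.

\begin{definition}[Nice Distributions {\cite[Definition 2.1]{GKSV23}}]\label{def:nice}
Let $\lambda\ge1$. A distribution on $\R^d$ is \emph{$\lambda$-nice} if $\E\inn{v,x}^2\in[1/\lambda,\lambda]$ for all unit $v$, and the density $q_V$ of its projection onto each two-dimensional subspace $V$ satisfies:
\begin{enumerate}
\item $q_V(x)\ge1/\lambda$ whenever $|x|\le1/\lambda$.
\item $q_V(x)\le Q(|x|)$ for a function $Q:\R_+\to[0,\lambda]$ with $\int_0^\infty r^kQ(r)\,dr\le\lambda$ for $k=1,3,5$.
\end{enumerate}
\end{definition}

Integrating in polar coordinates gives $\E\inn{v,x}^4\le2\pi\lambda$ for unit $v$, and hence $\E|x|^4\le2\pi\lambda d^2$.

\section{Universal Testers}

The algorithms of this section take an arbitrary finite set of points as input. Their completeness depends only on the moments of that set being bounded in every direction. We do not assume that the bounds have a certificate of any kind.

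\subsection{Majorizing the Fourth Moment}

Both of our testers use the following construction. It bounds the fourth moment by a root of a form that has high degree but small Frobenius norm. The proof is in Appendix~\ref{app:majorant}.

\begin{proposition}[Fourth-Moment Majorant]\label{prop:majorant}
For every $\tau\in(0,1]$ there are a constant $C_\tau\ge1$ and a deterministic algorithm with the following properties. Given a finite multiset $Z\subset\R^d$ and $\rho\ge1$, it outputs a positive integer $m\le C_\tau(1+d^{1/2+\tau}/\rho)$, a number $A\ge0$ and a nonnegative form $G$ of degree $q\in[2m,3m]$. It runs in time $|Z|\cdot d^{O_\tau(m)}$, and:
\begin{specs}
\item For every unit vector $v$, we have $\E_Z\inn{v,z}^4\le A+G(v)^{1/m}$.
\item If $\kappa(Z)\le1$, then $A\le C_\tau$ and $\|G\|_F\le(C_\tau\rho)^m$.
\end{specs}
\end{proposition}

In the rest of this section, $C_\tau$ is the constant of Proposition~\ref{prop:majorant}.

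\subsection{Universally Testable Halfspace Depth}

The next tester is the only one that our learning algorithm calls.

\begin{lemma}[Depth Tester]\label{lem:depth}
Let $\tau\in(0,1]$, $\Lambda\ge1$, $\alpha\in[1,d]$ and $\delta\in(0,1/2)$. Put $\Gamma=96C_\tau\Lambda^8$ and $\zeta=1/(2\Gamma d)$. There is a randomized tester that, given a finite multiset $Z\subset\R^d$, runs in time $|Z|\cdot(\Lambda d)^{O_\tau(1+d^{1/2+\tau}/\alpha^2)}\log\frac1\delta$. For every $Z$, both of the following hold with probability at least $1-\delta$:
\begin{specs}
\item If the tester accepts, then $\pr_Z[\inn{v,z}<0]\ge\frac1{7\Gamma\alpha}$ for every $v\ne0$.
\item If $\kappa(Z)\le1$, $\E_Zzz^\top\succeq I/\Lambda$ and $|\E_Zz|\le\zeta$, then the tester accepts.
\end{specs}
\end{lemma}

The proof uses the following consequence of convex duality.

\begin{proposition}[Bounded Representation of Tensors]\label{prop:representation}
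Let $W\subset\R^d$ be a finite multiset with $\E_W|\inn{v,w}|\ge c|v|$ for all $v$, where $c>0$. For every tensor $G$ of order $q$ there is a function $H:W^q\to\R$ with $|H|\le c^{-q}\|G\|_F$ and
\begin{equation}\label{eq:representation}
\E_W\bigl[H(w_1,\dots,w_q)\,w_1\otimes\dots\otimes w_q\bigr]=G.
\end{equation}
\end{proposition}

\begin{proof}
Let $B$ be a matrix with $d$ columns and singular values $\sigma_i$, and let $g$ be a standard Gaussian vector. Jensen's inequality, applied to the vector $(\sigma_i|g_i|)_i$, gives $\E|B^\top g|\ge\sqrt{2/\pi}\,\|B\|_F$. Therefore
\[
\E_W|Bw|=\sqrt{\pi/2}\;\E_g\E_W|\inn{B^\top g,w}|\ge c\|B\|_F .
\]
Applying this to one argument at a time shows that $\E_W|B(w_1,\dots,w_q)|\ge c^q\|B\|_F$ for every tensor $B$ of order $q$. As $H$ ranges over the functions bounded by $L=c^{-q}\|G\|_F$, the left side of \eqref{eq:representation} ranges over a compact convex set. The support function of this set at $B$ is $L\,\E_W|B(w_1,\dots,w_q)|\ge\|G\|_F\|B\|_F\ge\inn{G,B}$. Hence the set contains $G$.
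\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:depth}]
The tester proceeds as follows.
\begin{enumerate}
\item \textbf{Reject} unless $I/\Lambda\preceq\E_Zzz^\top\preceq I$ and $|\E_Zz|\le\zeta$.
\item Obtain $m,A,G,q$ from Proposition~\ref{prop:majorant} with $\rho=\alpha^2$. If $A>C_\tau$, then \textbf{reject}.
\item Run $O(\log\frac1\delta)$ independent trials. In each trial, form a multiset $W$ of $\lceil256d/\zeta^2\rceil$ independent points $w=(\E_Z|z|)\cdot z/|z|$, where $z\in Z$ is chosen with probability proportional to $|z|$. Use linear programming to decide whether \eqref{eq:representation} has a solution with
\[
|H|\le L:=(C_\tau\alpha^2)^m(2\Lambda^{3/2})^q .
\]
\item \textbf{Accept} if more than half of the programs are feasible. Otherwise, \textbf{reject}.
\end{enumerate}
Each program has $|W|^q$ variables and $d^q$ equations, which gives the running time.

Call a trial \emph{good} if $\bigl|\E_W|\inn{v,w}|-\E_Z|\inn{v,z}|\bigr|\le\zeta$ for all unit $v$. Each $|\inn{v,w}|$ has expectation $\E_Z|\inn{v,z}|$, and step 1 ensures that $|w|\le\sqrt d$. By symmetrization and the contraction principle, the expected supremum of the deviation is at most $4\sqrt{d/|W|}\le\zeta/4$. So each trial is good with probability at least $3/4$. With probability at least $1-\delta$ more than half of the trials are good, and we assume this from now on.

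For a unit vector $v$, write $f=\inn{v,z}$ and $\beta=\E_Z|f|$. If step 1 passes, then $\beta\le1$, and H\"older's inequality gives
\begin{equation}\label{eq:holder}
\Lambda^{-3}\le(\E_Zf^2)^3\le\beta^2\,\E_Zf^4 .
\end{equation}

For part (a), suppose that the tester accepts. Then some good trial has a feasible program. Pairing \eqref{eq:representation} with $v^{\otimes q}$ gives $G(v)\le L(\beta+\zeta)^q$. Since $q/m\in[2,3]$, $\beta+\zeta\le2$ and $\alpha\zeta\le1$, Proposition~\ref{prop:majorant}(a) yields
\begin{equation}\label{eq:fourth}
\E_Zf^4\le C_\tau+16C_\tau\Lambda^{9/2}\alpha^2(\beta+\zeta)^2\le\frac{\Gamma}{2\Lambda^3}\,(1+\alpha^2\beta^2).
\end{equation}
Together with \eqref{eq:holder}, this gives $1\le\frac\Gamma2(\beta^2+\alpha^2\beta^4)$, which forces $\beta^2\ge1/(\Gamma\alpha)$. In particular $\beta\ge2\zeta$, so the negative part of $f$ has expectation $(\beta-\E_Zf)/2\ge\beta/4$. By H\"older's inequality, this expectation is at most $\pr_Z[f<0]^{3/4}(\E_Zf^4)^{1/4}$. Using \eqref{eq:fourth} again,
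\[
\pr_Z[f<0]^{-3}\le\frac{256\,\E_Zf^4}{\beta^4}\le128\Gamma\,(\beta^{-4}+\alpha^2\beta^{-2})\le256\,\Gamma^3\alpha^3\le(7\Gamma\alpha)^3 .
\]

For part (b), note that $\kappa(Z)\le1$ implies $\E_Zzz^\top\preceq I$, so step 1 passes. Step 2 passes by Proposition~\ref{prop:majorant}(b). By \eqref{eq:holder} we have $\beta\ge\Lambda^{-3/2}\ge2\zeta$ in every direction. Thus every good trial satisfies the hypothesis of Proposition~\ref{prop:representation} with $c=1/(2\Lambda^{3/2})$. Since $\|G\|_F\le(C_\tau\alpha^2)^m$, its program is feasible.
\end{proof}

\subsection{Testing Hypercontractivity}

We now prove Theorem~\ref{thm:intro-norm}. The learning algorithm does not depend on this subsection.

\begin{theorem}[Approximating the $2\to4$ Norm]\label{thm:norm}
Let $Z\subset\R^d$ be a finite multiset, $\kappa=\kappa(Z)$ and $T=\E_Zz^{\otimes4}$.
\begin{specs}
\item The $d^4\times d^4$ matrix $R=\E_Z\bigl[T(z,z')^{\otimes4}\bigr]$ satisfies $\kappa^{1/4}\le\|R\|_\op^{1/24}\le d^{1/12}\kappa^{1/4}$.
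\item For $\tau\in(0,1]$ and $\alpha\ge1$, the number $\kappa^{1/4}$ can be approximated deterministically within a factor $O_\tau(\alpha)$ in time $|Z|\cdot d^{O_\tau(1+d^{1/2+\tau}/\alpha^6)}$.
\end{specs}
\end{theorem}

\begin{proof}
We may assume that $\kappa>0$. Let $v$ be a unit vector attaining $\kappa$, and put $h(z)=\inn{v,z}^3/\kappa$. The Lagrange condition says that $v=\E_Z[h(z)z]$, and $\|h\|_{L^{4/3}}=\kappa^{-1/4}$. By H\"older's inequality, every tensor $B$ of order $q$ satisfies
\begin{equation}\label{eq:legs}
\inn{B,v^{\otimes q}}=\E_Z\bigl[h(z_1)\cdots h(z_q)B(z_1,\dots,z_q)\bigr]\le\kappa^{-q/4}\|B(z_1,\dots,z_q)\|_{L^4}.
\end{equation}

For part (a), let $M=T(z,z')$. Taking $B=T(v,v)$ in \eqref{eq:legs} gives $\|v^\top Mv\|_{L^4}\ge\kappa^{3/2}$. Hence $\|R\|_\op\ge\kappa^6$ by Lemma~\ref{lem:radius}(a). For the upper bound, write $T_{ij}=T(e_i,e_j)$ and consider the operator
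\[
\Psi(B)=\sum_{i,j}T_{ij}BT_{ij}=\E_Z\bigl[\inn{z,z'}^2(z^\top Bz')\,zz'^\top\bigr]
\]
on $d\times d$ matrices. It is self-adjoint, and Cauchy--Schwarz and Lemma~\ref{lem:tensorize} give
\[
0\le\inn{B,\Psi(B)}\le\bigl(\E_Z\inn{z,z'}^4\bigr)^{1/2}\bigl(\E_Z(z^\top Bz')^4\bigr)^{1/2}\le\kappa^2d\,\|B\|_F^2 .
\]
Let $M_1,\dots,M_n$ be independent copies of $M$. Their product is a matrix-valued multilinear function of $2n$ independent points of $Z$. The squared Frobenius norm of its coefficient tensor is
\[
\sum\|T_{i_1j_1}\cdots T_{i_nj_n}\|_F^2=\inn{I,\Psi^n(I)}\le d(\kappa^2d)^n .
\]
By Lemmas~\ref{lem:radius}(b) and~\ref{lem:tensorize}, $\|R\|_\op^n\le\E\|M_1\cdots M_n\|_F^4\le\kappa^{2n}d^2(\kappa^2d)^{2n}$. Taking $n$th roots and letting $n\to\infty$ gives $\|R\|_\op\le d^2\kappa^6$.

For part (b), apply Proposition~\ref{prop:majorant} with $\rho=\alpha^6$. Accept if $A\le C_\tau$ and $\|G(z_1,\dots,z_q)\|_{L^4}\le(C_\tau\rho)^m$. The fourth power of this norm is a contraction of $G^{\otimes4}$ with $T^{\otimes q}$, so it can be computed in time $d^{O(q)}$. If $\kappa\le1$, the test accepts by Lemma~\ref{lem:tensorize}. If the test accepts and $\kappa\ge1$, then \eqref{eq:legs} and $q\ge2m$ give $\kappa\le C_\tau+C_\tau\rho\kappa^{-1/2}$. Thus acceptance implies $\kappa=O_\tau(\rho^{2/3})=O_\tau(\alpha^4)$.

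Finally, $\kappa$ lies between $d^{-2}\E_Z|z|^4$ and $\E_Z|z|^4$. Run the test on $\sigma^{-1/4}Z$ for each $\sigma=2^{-i}\E_Z|z|^4$ in this range. The smallest accepted $\sigma$ satisfies $\sigma/2\le\kappa\le O_\tau(\alpha^4)\sigma$.
\end{proof}

\section{Universal Tester-Learners for Halfspaces}

We can now state and prove our main result.

\begin{theorem}[Universal Tester-Learner for Nice Marginals]\label{thm:main}
Fix $\tau\in(0,1]$. For all $\lambda,\alpha\ge1$ and $\eps,\delta\in(0,1/2)$, there is a universal tester-learner for origin-centered halfspaces in $\R^d$ with respect to all $\lambda$-nice marginals, with error $O_\tau(\lambda^C\alpha)\cdot\opt+\eps$ and failure probability $\delta$. Its hypothesis is an origin-centered halfspace. It uses $\poly(d,\lambda,\frac1\eps,\log\frac1\delta)$ samples and runs in time
\[
(\lambda d)^{O_\tau(1+d^{1/2+\tau}/\alpha^2)}\cdot\poly\bigl(\tfrac1\eps,\log\tfrac1\delta\bigr).
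\]
\end{theorem}

For a labeled sample $S$ and a parameter $\eta\in(0,1)$, our surrogate loss is
\[
\Loss(u)=\E_S\,\ell(y\inn{u,x})+\frac\eta2|u|^2,\qquad
\ell(t)=\int_t^\infty\phi,\qquad
\phi(t)=\begin{cases}1/(1+|t|),&t\le0,\\ (1-t)_+,&t>0.\end{cases}
\]
The vector $u$ ranges over all of $\R^d$, so the optimization itself selects the width $1/|u|$ of the relevant band. The function $\phi$ is $1$-Lipschitz, is positive exactly on $(-\infty,1)$, and satisfies
\begin{equation}\label{eq:phi}
(1-|t|)_+\le\phi(t)\le1/(1+|t|).
\end{equation}
At a stationary point, the errors cannot greatly outnumber the points in the band. This holds for every sample.

\begin{proposition}[Stationary Points]\label{prop:stationary}
Suppose that $|x|\le R$ for all points of $S$. In time $\poly(|S|,d,R,1/\eta)$ one can find $u$ with $|u|\le\eta^{-1/2}$ such that, writing $t=y\inn{u,x}$,
\[
\bigl|\E_S[\phi(t)yx]\bigr|\le\eta(1+|u|)\qquad\text{and}\qquad\pr_S[t<1]\le\tfrac32\pr_S[|t|<1]+2\sqrt\eta .
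\]
\end{proposition}

\begin{proof}
The loss is nonnegative, $\Loss(0)=1/2$, and its gradient $\eta u-\E_S[\phi(t)yx]$ is $(R^2+1)$-Lipschitz. Gradient descent from the origin therefore reaches, in $O((R^2+1)/\eta^2)$ steps, a point with $|\nabla\Loss(u)|\le\eta$ and $\Loss(u)\le1/2$. This gives $|u|\le\eta^{-1/2}$ and the first inequality. Pairing the gradient with $u$ gives $\E_S[-t\phi(t)]\le\eta|u|\le\sqrt\eta$. The function $-t\phi(t)$ is at least $1/2$ for $t\le-1$, at least $-1/4$ for $|t|<1$, and zero for $t\ge1$. Hence $\pr_S[t\le-1]\le\frac12\pr_S[|t|<1]+2\sqrt\eta$, and the second inequality follows.
\end{proof}

Let $K_u=I+uu^\top/|u|$, with $K_0=I$. This invertible symmetric map stretches the direction of $u$ by the factor $1+|u|$. Niceness enters through the two statistics
\[
\psi^+_{u,v}(x)=\frac{1+\inn{v,x}^4}{(1+|\inn{u,x}|)^4},\qquad
\psi^-_{u,v}(x)=\inn{v,K_ux}^2\,(1-|\inn{u,x}|)_+^2 .
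\]

\begin{proposition}[Band Statistics]\label{prop:band}
Let $\lambda\ge1$ and $\eta,\delta\in(0,1/2)$. There are $R=\poly(d,\lambda,\frac1\eta)$ and $N=\poly(d,\lambda,\frac1\eta,\log\frac1\delta)$ with the following property. Draw $N$ points from a $\lambda$-nice distribution, and replace each point of norm greater than $R$ by $0$. With probability at least $1-\delta$, the resulting sample $S$ satisfies
\[
\E_S\psi^+_{u,v}\le\frac{21\lambda}{1+|u|}\qquad\text{and}\qquad\E_S\psi^-_{u,v}\ge\frac1{50\lambda^5(1+|u|)}
\]
for all $|u|\le\eta^{-1/2}$ and all unit vectors $v$.
\end{proposition}

The proof is a two-dimensional computation, given in Appendix~\ref{app:band}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\alpha\le d$. Let $C_1,C_2,C_3$ be sufficiently large universal constants, chosen in this order. Set $\Lambda=C_2\lambda^{12}$, take $\Gamma$ and $\zeta$ from Lemma~\ref{lem:depth}, and put $\eta=\eps^3\zeta/(C_3\lambda^2)$ and $\eps'=\eps/(28\Gamma\alpha)$. The algorithm is as follows.
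\begin{enumerate}
\item Take $R$ and $N$ from Proposition~\ref{prop:band} with failure probability $\delta/2$, increasing $N$ if necessary to $C(d+\log\frac1\delta)/\eps'^2$. Draw a set $S_0$ of $N$ labeled examples. Form $S$ by replacing each $x$ with $|x|>R$ by $0$.
\item Compute $u$ as in Proposition~\ref{prop:stationary}. Write $t=y\inn{u,x}$ and $b=\pr_S[t<1]$. Let $h=\sign\inn{u,\cdot}$, or any origin-centered halfspace if $u=0$.
\item If $b\le\eps/2$, then \textbf{accept} and output $h$.
\item Otherwise, run the tester of Lemma~\ref{lem:depth}, with failure probability $\delta/2$, on $Z/(C_1\lambda^3)$, where
\[
Z=\{\phi(t)\,y\,K_ux:\ (x,y)\in S,\ t<1\}.
\]
If it accepts, then \textbf{accept} and output $h$. If it rejects, then \textbf{reject}.
\end{enumerate}
The sample and time bounds follow from those of the three subroutines.

\paragraph{Soundness.}
With probability at least $1-\delta$, Lemma~\ref{lem:depth}(a) holds and, by the VC inequality, the error of every halfspace on $S_0$ is within $\eps'$ of its true error. An example with $t\ge1$ was not modified in step 1 and is classified correctly by $h$. So the true error of $h$ is at most $b+\eps'$. This is at most $\eps$ if we accept in step 3.

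Suppose that we accept in step 4, and let $w\ne0$. For $v=K_u^{-1}w$ we have $\inn{v,z}=\phi(t)\,y\inn{w,x}$. Whenever this is negative, the example was not modified and $w$ misclassifies it. Thus every halfspace errs on at least a $b/(7\Gamma\alpha)$ fraction of $S_0$, and so $b\le7\Gamma\alpha(\opt+\eps')$. The error of $h$ is therefore at most $7\Gamma\alpha\cdot\opt+\eps$, where $\Gamma=O_\tau(\lambda^{96})$.

\paragraph{Completeness.}
Let the marginal be $\lambda$-nice. Assume that the conclusion of Proposition~\ref{prop:band} holds and that we reach step 4, so that $b>\eps/2$. It suffices to verify the three conditions of Lemma~\ref{lem:depth}(b).

Put $s=1+|u|$ and let $v$ be a unit vector. Since $2\sqrt\eta\le b/2$, Proposition~\ref{prop:stationary} gives $b\le3\pr_S[|t|<1]$. Since $\psi^+_{u,v}\ge1/16$ when $|t|<1$, we obtain
\[
b\le C\lambda/s,\qquad\text{and hence}\qquad s\le C\lambda/\eps .
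\]
We have $|\inn{v,K_ux}|\le|\inn{v,x}|+|t|$, so \eqref{eq:phi} gives $|\inn{v,z}|\le1+|\inn{v,x}|/(1+|t|)$. It also gives $\inn{v,z}^2\ge\psi^-_{u,v}(x)$, and $\psi^-_{u,v}$ vanishes when $t\ge1$. Therefore
\[
b\,\E_Z\inn{v,z}^4\le8b+8\,\E_S\psi^+_{u,v}\le\frac{C\lambda}s,\qquad
b\,\E_Z\inn{v,z}^2\ge\E_S\psi^-_{u,v}\ge\frac1{50\lambda^5s}.
\]
By Cauchy--Schwarz, $(b\,\E_Z\inn{v,z}^2)^2\le b\cdot b\,\E_Z\inn{v,z}^4$, so $b\ge1/(C\lambda^{11}s)$. Combining the two bounds on $b$ with the last display, we get
\[
\kappa(Z)\le C\lambda^{12}\qquad\text{and}\qquad\E_Zzz^\top\succeq I/(C\lambda^6).
\]
After scaling by $1/(C_1\lambda^3)$, these are the first two conditions. For the third, Proposition~\ref{prop:stationary} gives
\[
|\E_Zz|=\frac{|K_u\E_S[\phi(t)yx]|}{b}\le\frac{s^2\eta}b\le\frac{C\lambda^2\eta}{\eps^3}\le\zeta .
\]
Hence the algorithm accepts with probability at least $1-\delta$.
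\end{proof}

\begin{thebibliography}{BGG$^+$17}
\small
\bibitem[AHR26]{AHR26} P.~Anderson, S.~B. Hopkins, and A.~Rajaraman. A simple algorithm for best separable state. arXiv:2608.10147, 2026.
\bibitem[Bar02]{Bar02} A.~Barvinok. Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits. \emph{Found. Comput. Math.}, 2002.
\bibitem[BBH$^+$12]{BBH12} B.~Barak, F.~Brand\~ao, A.~Harrow, J.~Kelner, D.~Steurer, and Y.~Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. In \emph{STOC}, 2012.
\bibitem[BGG$^+$17]{BGG17} V.~Bhattiprolu, M.~Ghosh, V.~Guruswami, E.~Lee, and M.~Tulsiani. Weak decoupling, polynomial folds, and approximate optimization over the sphere. In \emph{FOCS}, 2017.
\bibitem[BH15]{BH15} F.~Brand\~ao and A.~Harrow. Estimating operator norms using covering nets. Preprint, 2015.
\bibitem[Bha26]{Bha26} V.~Bhattiprolu. Inapproximability of $L_1\to L_2$ subspace distortion. arXiv:2611.22531, 2026.
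\bibitem[BKL26]{BKL26} P.~Bizeul, B.~Klartag, and J.~Lehec. Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474, 2026.
\bibitem[BKS17]{BKS17} B.~Barak, P.~Kothari, and D.~Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. In \emph{STOC}, 2017.
\bibitem[BLM13]{BLM13} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[BN05]{BN05} V.~Blondel and Yu.~Nesterov. Computationally efficient approximations of the joint spectral radius. \emph{SIAM J. Matrix Anal. Appl.}, 2005.
\bibitem[CKMY20]{CKMY20} S.~Chen, F.~Koehler, A.~Moitra, and M.~Yau. Classification under misspecification: Halfspaces, generalized linear models, and evolvability. In \emph{NeurIPS}, 2020.
\bibitem[DH14]{DH14} L.~Demanet and P.~Hand. Scaling law for recovering the sparsest element in a subspace. \emph{Information and Inference}, 2014.
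\bibitem[DHPT25]{DHPT25} I.~Diakonikolas, S.~B. Hopkins, A.~Pensia, and S.~Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. In \emph{STOC}, 2025.
\bibitem[DKK$^+$20]{DKK20} I.~Diakonikolas, D.~Kane, V.~Kontonis, C.~Tzamos, and N.~Zarifis. A polynomial time algorithm for learning halfspaces with Tsybakov noise. arXiv:2010.01705, 2020.
\bibitem[DKK$^+$23]{DKK23} I.~Diakonikolas, D.~Kane, V.~Kontonis, S.~Liu, and N.~Zarifis. Efficient testable learning of halfspaces with adversarial label noise. arXiv:2303.05485, 2023.
\bibitem[DKTZ20]{DKTZ20} I.~Diakonikolas, V.~Kontonis, C.~Tzamos, and N.~Zarifis. Non-convex SGD learns halfspaces with adversarial label noise. In \emph{NeurIPS}, 2020.
\bibitem[GKK23]{GKK23} A.~Gollakota, A.~Klivans, and P.~Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. In \emph{STOC}, 2023.
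\bibitem[GKSV23]{GKSV23} A.~Gollakota, A.~Klivans, K.~Stavropoulos, and A.~Vasilyan. Tester-learners for halfspaces: Universal algorithms. In \emph{NeurIPS}, 2023. arXiv:2305.11765.
\bibitem[GKSV24]{GKSV24} A.~Gollakota, A.~Klivans, K.~Stavropoulos, and A.~Vasilyan. An efficient tester-learner for halfspaces. In \emph{ICLR}, 2024.
\bibitem[HT26]{HT26} S.~B. Hopkins and S.~Tiegel. Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications. arXiv:2605.25303, 2026.
\bibitem[JWX26]{JWX26} F.~G. Jeronimo, P.~Wu, and H.~Xu. An argmax principle for sum-of-squares relaxations on the sphere. arXiv:2608.02594, 2026.
\bibitem[KL93]{KL93} M.~Kearns and M.~Li. Learning in the presence of malicious errors. \emph{SIAM J. Comput.}, 1993.
\bibitem[KS17]{KS17} P.~Kothari and J.~Steinhardt. Better agnostic clustering via relaxed tensor norms. Preprint, 2017.
\bibitem[Pro97]{Pro97} V.~Yu. Protasov. The generalized joint spectral radius. A geometric approach. \emph{Izv. Math.}, 1997.
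\bibitem[RV23]{RV23} R.~Rubinfeld and A.~Vasilyan. Testing distributional assumptions of learning algorithms. In \emph{STOC}, 2023.
\bibitem[Sto26]{Sto26} A.~Storozhenko. On the SoS certifiability of log-concave distributions. arXiv:2609.30105, 2026.
\bibitem[Tro15]{Tro15} J.~Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 2015.
\end{thebibliography}

\appendix

\section{Technical Lemmas}

We collect the auxiliary facts used in the proofs. The letters $g,g',g_0,g_1,\dots$ denote independent standard Gaussian vectors. In sums such as $\sum_ig_iB_i$, the $g_i$ are the coordinates of $g$.

\begin{proposition}[Gaussian Estimates \cite{BLM13,Tro15}]\label{prop:gaussian}
\leavevmode
\begin{specs}
\item If $F$ is nonnegative and $L$-Lipschitz, then $\|F(g)\|_{L^p}\le\E F(g)+CL\sqrt p$ for all $p\ge1$.
\item For symmetric $d\times d$ matrices $B_i$, we have $\E\|\sum_ig_iB_i\|_\op\le\bigl(2\log(2d)\,\|\sum_iB_i^2\|_\op\bigr)^{1/2}$.
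\end{specs}
\end{proposition}

\begin{lemma}[Tensorization]\label{lem:tensorize}
If $B$ is a $q$-linear map from $\R^d$ to a Euclidean space, then $\E_Z|B(z_1,\dots,z_q)|^4\le\kappa(Z)^q\|B\|_F^4$. In particular, if $Z$ lies in a subspace of dimension $d'$, then $\|\E_Zz^{\otimes4}\|_F^2=\E_Z\inn{z,z'}^4\le\kappa(Z)^2d'^2$.
\end{lemma}

\begin{proof}
For $q=1$, let $b_i$ be the rows of $B$. Then $\|\sum_i\inn{b_i,z}^2\|_{L^2}\le\sqrt{\kappa(Z)}\sum_i|b_i|^2$ by the triangle inequality. For general $q$, integrate one argument at a time. For the last claim, take $B$ to be the inner product on the subspace.
\end{proof}

\begin{lemma}[Products of Random Matrices]\label{lem:radius}
Let $p$ be even, and let $M,M_1,M_2,\dots$ be i.i.d.\ random symmetric $d\times d$ matrices with finite $p$th moments.
\begin{specs}
\item $\E(v^\top Mv)^p\le\|\E M^{\otimes p}\|_\op$ for every unit vector $v$.
\item $\|\E M^{\otimes p}\|_\op^n\le\E\|M_1\cdots M_n\|_F^p$ for every $n$.
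\item If $\|Mu\|_{L^p}\le\omega|u|$ for all $u$, then $\|M_1\cdots M_nu\|_{L^p}\le\omega^n|u|$ for all $u$, and $\|\E M^{\otimes p}\|_\op\le\omega^p$.
\end{specs}
\end{lemma}

\begin{proof}
For (a), evaluate the quadratic form of $\E M^{\otimes p}$ at $v^{\otimes p}$. For (b), note that this matrix is symmetric and its $n$th power is $\E(M_1\cdots M_n)^{\otimes p}$. The first claim in (c) follows by conditioning on $M_2,\dots,M_n$ and using induction. Applied to the columns of the product, it gives $\E\|M_1\cdots M_n\|_F^p\le d^{p/2}\omega^{np}$. Now use (b) and let $n\to\infty$.
\end{proof}

\begin{lemma}[Frobenius Norm of a Power]\label{lem:power}
Let $\widetilde Y$ be a real $r$-linear map on $\R^d$, not necessarily symmetric, and let $Y(v)=\widetilde Y(v,\dots,v)$. For every positive integer $p$,
\[
\|Y^p\|_F^{1/p}\le(e/p)^{r/2}\,\|\widetilde Y(g_1,\dots,g_r)\|_{L^{2p}} .
\]
\end{lemma}

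\begin{proof}
Suppose that a polynomial $P$ has degree at most $q$ and degree-$q$ part $P_q=\sum_{|\nu|=q}c_\nu x^\nu$. The $c_\nu$ are also the degree-$q$ coefficients of $P$ in the monic Hermite basis. Hence $\E P(g)^2\ge\sum_\nu\nu!\,c_\nu^2=q!\,\|P_q\|_F^2$.

Let $\bar g=(g_1+\dots+g_r)/\sqrt r$ and $F(\bar g)=\E[\widetilde Y(g_1,\dots,g_r)\mid\bar g]$. The vectors $g_i-\bar g/\sqrt r$ are jointly independent of $\bar g$. So $F$ is a polynomial of degree at most $r$ whose degree-$r$ part is $r^{-r/2}Y$. Taking $P=F^p$ and using Jensen's inequality,
\[
(rp)!\,r^{-rp}\,\|Y^p\|_F^2\le\E F(\bar g)^{2p}\le\E\widetilde Y(g_1,\dots,g_r)^{2p}.
\]
The claim follows from $(rp)!\ge(rp/e)^{rp}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:majorant}}\label{app:majorant}

We first treat point sets for which no slice $T(u)$ is unusually large. We then split a general point set into boundedly many sets of this kind.

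\begin{lemma}[Majorant for Regular Tensors]\label{lem:regular}
Let $Z\subset\R^d$ be a finite multiset, $T=\E_Zz^{\otimes4}$ and $\theta\ge1$. Let $n,p\ge2$ be even. In time $|Z|\cdot d^{O(n+p)}$ one can compute a number $h\ge0$ and a nonnegative form $Y$ of degree $2n+2$ such that:
\begin{specs}
\item For every unit vector $v$, we have $T(v,v,v,v)\le3h+Y(v)^{1/n}$.
\item If $\kappa(Z)\le1$ and $\|T(u)\|_F\le\theta|u|$ for all $u$, then $h\le C$ and
\[
\|Y^p\|_F^{1/(np)}\le C\,d^{1/(2n)}\Bigl(1+\frac{\theta\log(2d)}p\Bigr).
\]
\end{specs}
\end{lemma}

\begin{proof}
The tensor $T$ is a positive semidefinite operator on symmetric matrices. So there are $\mu_i\ge0$ and Frobenius-orthonormal symmetric matrices $A_i$ with
\[
T(a,b,c,e)=\sum_i\mu_i(a^\top A_ib)(c^\top A_ie).
\]
Let $s=\min\{p,\theta\}$, and call $i$ \emph{heavy} if $\mu_i>\theta^2/s$. For heavy $i$ put $B_i=\sqrt{\mu_i}A_i$. All sums involving the $B_i$ run over heavy indices. Define the symmetric tensor
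\[
T'(a,b,c,e)=T(a,b,c,e)-\sum_i\bigl[B_i(a,b)B_i(c,e)+B_i(a,c)B_i(b,e)+B_i(a,e)B_i(b,c)\bigr].
\]
With $J=\sum_ig_iB_i$, the algorithm outputs
\[
h=\left(\frac{\|\E J^{\otimes p}\|_\op}{(p-1)!!}\right)^{2/p}\qquad\text{and}\qquad Y(v)=v^\top T'(v,v)^n\,v .
\]
Both can be computed in the stated time by expanding into monomials.

For part (a), let $v$ be a unit vector. The variable $v^\top Jv$ is a centered Gaussian with variance $\sum_iB_i(v,v)^2$. By Lemma~\ref{lem:radius}(a), this variance is at most $h$. Since $T'(v,v)$ is symmetric and $n$ is even, Jensen's inequality gives $Y(v)\ge T'(v,v,v,v)^n\ge0$. The claim follows because $T(v,v,v,v)=T'(v,v,v,v)+3\sum_iB_i(v,v)^2$.

We prove part (b) in four steps. Throughout, $a,b,c,e,u$ are unit vectors.

\paragraph{The heavy part.}
H\"older's inequality gives $|T(a,b,c,e)|\le1$. Orthonormality gives $\sum_i\mu_i^2|A_ia|^2=\|T(a)\|_F^2\le\theta^2$. Consequently,
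\begin{equation}\label{eq:heavy}
\sum_iB_i(a,b)^2\le T(a,b,a,b)\le1\qquad\text{and}\qquad\sum_i|B_ia|^2\le\frac{\theta^2}{\theta^2/s}=s .
\end{equation}
So $g\mapsto|Ju|$ is $1$-Lipschitz and has mean at most $\sqrt s\le\sqrt p$. Proposition~\ref{prop:gaussian}(a) gives $\|Ju\|_{L^p}\le C\sqrt p$, and Lemma~\ref{lem:radius}(c) gives $\|\E J^{\otimes p}\|_\op\le(C\sqrt p)^p$. Since $(p-1)!!\ge(p/2)!\ge(p/6)^{p/2}$, we get $h\le C$.

\paragraph{Slices of the remainder.}
We claim that
\begin{equation}\label{eq:slices}
\|T'(a)\|_F\le4\theta,\qquad\|T'(a,b)\|_F\le\frac{3\theta}{\sqrt s},\qquad\|T'(a,b)\|_\op\le4 .
\end{equation}
With $a$ fixed, each of the three subtracted tensors has squared Frobenius norm $\sum_{i\text{ heavy}}\mu_i^2|A_ia|^2\le\theta^2$. This gives the first bound. By Cauchy--Schwarz and \eqref{eq:heavy}, each of them has absolute value at most $1$ at $(a,b,c,e)$. This gives the third bound. For the second, write
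\[
T'(a,b)=\sum_{i\text{ not heavy}}\mu_i(a^\top A_ib)A_i-P_aP_b^\top-P_bP_a^\top,
\]
where $P_a$ is the matrix with columns $B_ia$. The first term has squared Frobenius norm at most $(\theta^2/s)\,T(a,b,a,b)\le\theta^2/s$. By \eqref{eq:heavy}, $\|P_a\|_\op\le1$ and $\|P_b\|_F\le\sqrt s$. So each of the other two terms has Frobenius norm at most $\sqrt s\le\theta/\sqrt s$.

\paragraph{One random matrix.}
Let $M=T'(g,g')$ and fix $u$. Then $Mu=Dg$, where $D=T'(u,g')=\sum_jg'_jD_j$ and $D_j=T'(u,e_j)$. Applying Proposition~\ref{prop:gaussian}(a) in $g$ and then taking the $L^{2p}$ norm in $g'$,
\[
\|Mu\|_{L^{2p}}\le\bigl\|\|D\|_F\bigr\|_{L^{2p}}+C\sqrt p\,\bigl\|\|D\|_\op\bigr\|_{L^{2p}} .
\]
By \eqref{eq:slices}, $\|D\|_F$ has mean at most $4\theta$ and is $(3\theta/\sqrt s)$-Lipschitz in $g'$. Likewise, $\|D\|_\op$ is $4$-Lipschitz. Moreover, $a^\top(\sum_jD_j^2)a=\|T'(u,a)\|_F^2\le9\theta^2/s$, so Proposition~\ref{prop:gaussian}(b) gives $\E\|D\|_\op\le C\theta\sqrt{\log(2d)/s}$. Applying Proposition~\ref{prop:gaussian}(a) in $g'$ and using $p\ge s$, we conclude that
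\begin{equation}\label{eq:onestep}
\|Mu\|_{L^{2p}}\le C\Bigl(\theta\sqrt{p\log(2d)/s}+p\Bigr)\le C\bigl(\theta\log(2d)+p\bigr)=:\omega .
\end{equation}
The second inequality is immediate when $s=p$. When $s=\theta$, it follows from $\sqrt{\theta\log(2d)\cdot p}\le\theta\log(2d)+p$.

\paragraph{The product.}
The form $Y$ is the diagonal of the $(2n+2)$-linear map
\[
\widetilde Y=g_0^\top\,T'(g_1,g_1')\cdots T'(g_n,g_n')\,g_{n+1}.
\]
We integrate over $g_0$, then over the $n$ matrices using \eqref{eq:onestep} and Lemma~\ref{lem:radius}(c), and finally over $g_{n+1}$. This gives
\[
\|\widetilde Y\|_{L^{2p}}\le C\sqrt p\cdot\omega^n\cdot(\sqrt d+C\sqrt p)\le Cp\sqrt d\,\omega^n .
\]
By Lemma~\ref{lem:power} with $r=2n+2$, we have $\|Y^p\|_F^{1/p}\le C\sqrt d\,(3\omega/p)^n$. Taking $n$th roots completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:majorant}]
Set $k=\lceil3/\tau\rceil$ and
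\[
\theta=d^{1/2+1/(2k)},\qquad p=2\bigl\lceil d^{1/2+2/k}/\rho\bigr\rceil,\qquad
n=\begin{cases}2k,&\rho\ge d^{1/k},\\ 2\lceil\log_2d\rceil,&\rho<d^{1/k}.\end{cases}
\]
Let $m=np$ and $q=(2n+2)p\in[2m,3m]$. In both cases $m=O_k(1+d^{1/2+3/k}/\rho)$, as required. The algorithm does the following.
\begin{enumerate}
\item Start from $V_0=\R^d$. For $j=0,\dots,k$, let $d_j=\dim V_j$, and diagonalize the quadratic form $u\mapsto\|T|_{V_j}(u)\|_F^2$ on $V_j$. Here $T|_{V_j}$ is the restriction of $T=\E_Zz^{\otimes4}$ to $V_j$ in all four arguments. Let $V_{j+1}$ be the span of the top $\lfloor d_jd^{-1/k}\rfloor$ eigenvectors, and let $U_j$ be the span of the others.
\item Let $Z_j\subset\R^d$ be the orthogonal projection of $Z$ onto $U_j$. Apply Lemma~\ref{lem:regular} to $Z_j$ with parameters $\theta,n,p$, obtaining $h_j$ and $Y_j$.
\item Output $m$, $A=3(k+1)^4\max_jh_j$ and $G=(k+1)^{4m}\sum_jY_j^p$.
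\end{enumerate}
The running time is $|Z|\cdot d^{O_k(m)}$. Since $d_j\le d^{1-j/k}$, we have $V_{k+1}=\{0\}$. Thus $\R^d$ is the orthogonal sum of $U_0,\dots,U_k$. Write $T_j=\E_{Z_j}z^{\otimes4}$.

For part (a), the triangle inequality in $L^4$ and Lemma~\ref{lem:regular}(a) give, for every unit $v$,
\[
\E_Z\inn{v,z}^4\le(k+1)^4\max_jT_j(v,v,v,v)\le(k+1)^4\max_j\bigl(3h_j+Y_j(v)^{1/n}\bigr)\le A+G(v)^{1/m}.
\]

For part (b), suppose that $\kappa(Z)\le1$. Orthogonal projection does not increase $\kappa$. By Lemma~\ref{lem:tensorize}, the quadratic form in step 1 has trace $\|T|_{V_j}\|_F^2\le d_j^2$. Its eigenvalues on $U_j$ are therefore at most
\[
\frac{d_j^2}{\lfloor d_jd^{-1/k}\rfloor+1}\le d^{1+1/k}=\theta^2 .
\]
Restricting the other three arguments from $V_j$ to $U_j$ can only decrease the Frobenius norm. Hence $\|T_j(u)\|_F\le\theta|u|$ for all $u\in\R^d$, and Lemma~\ref{lem:regular}(b) applies to each $Z_j$. It gives $A=O_k(1)$. Since $\theta\log(2d)/p=O_k(\rho d^{-1/k})$, it also gives
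\[
\|Y_j^p\|_F^{1/m}\le O_k(1)\cdot d^{1/(2n)}\bigl(1+\rho d^{-1/k}\bigr).
\]
If $\rho\ge d^{1/k}$, the right side is at most $O_k(1)\,d^{1/(4k)}\rho\,d^{-1/k}=O_k(\rho)$. Otherwise $d^{1/(2n)}\le2$ and the right side is $O_k(1)$. In both cases, summing over $j$ gives $\|G\|_F\le(C_\tau\rho)^m$ for a suitable $C_\tau$.
\end{proof}

\section{Proof of Proposition~\ref{prop:band}}\label{app:band}

\begin{proof}
Fix $u$ and a unit vector $v$, and put $s=1+|u|$. Choose a plane containing $u$ and $v$, with orthonormal coordinates $(a,c)$ such that $\inn{u,x}=|u|a$. Write $v=(v_1,v_2)$ in these coordinates, so that $\inn{v,K_ux}=v_1sa+v_2c$. We first show that under any $\lambda$-nice distribution,
\begin{equation}\label{eq:population}
\E\psi^+_{u,v}\le\frac{20\lambda}s\qquad\text{and}\qquad\E\psi^-_{u,v}\ge\frac1{48\lambda^5s}.
\end{equation}

If $|u|\le1$, then $\E\psi^+_{u,v}\le1+2\pi\lambda\le20\lambda/s$. Suppose that $|u|>1$. For every $a$, we split the range of $c$ at $|c|=1$ and substitute $r=\sqrt{a^2+c^2}$ to get
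\[
\int_{\R}(1+2c^4)\,Q\bigl(\sqrt{a^2+c^2}\bigr)\,dc\le6\lambda+6\int_1^\infty c^5Q\bigl(\sqrt{a^2+c^2}\bigr)\,dc\le6\lambda+6\int_0^\infty r^5Q(r)\,dr\le12\lambda .
\]
Since $\inn{v,x}^4\le2a^4+2c^4$ and $a^4/(1+|u||a|)^4\le1/|u|$,
\[
\E\psi^+_{u,v}\le\frac2{|u|}+12\lambda\int_\R\frac{da}{(1+|u||a|)^4}=\frac{2+8\lambda}{|u|}\le\frac{20\lambda}s .
\]

For the lower bound, consider the rectangle $|a|\le1/(2\lambda s)$, $|c|\le1/(2\lambda)$, which has area $1/(\lambda^2s)$. On it, the density is at least $1/\lambda$ and $(1-|\inn{u,x}|)_+^2\ge1/4$. The average of $(v_1sa+v_2c)^2$ over the rectangle is $1/(12\lambda^2)$. Multiplying these four quantities proves \eqref{eq:population}.

Now let $|u|\le\eta^{-1/2}$, so that $s\le2\eta^{-1/2}$. The bounds claimed in the proposition differ from those in \eqref{eq:population} by at least $\xi=\sqrt\eta/(2400\lambda^5)$. Replacing $x$ by $0$ increases $\psi^+_{u,v}$ by at most $1$ and decreases $\psi^-_{u,v}$ by at most $s^2|x|^2$. Truncation at $R$ therefore worsens the two bounds in \eqref{eq:population} by at most $\E|x|^4/R^4$ and $s^2\E|x|^4/R^2$, respectively. Since $\E|x|^4\le2\pi\lambda d^2$, both are at most $\xi/2$ for some $R=\poly(d,\lambda,1/\eta)$.

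Finally, the map $u\mapsto K_u$ is $C$-Lipschitz. So for $|x|\le R$, the functions $\psi^\pm_{u,v}(x)$ are bounded by $\poly(R,1/\eta)$ and are $\poly(R,1/\eta)$-Lipschitz in $(u,v)$. Apply Hoeffding's inequality and a union bound over a net of pairs $(u,v)$ of size $\poly(R,1/\eta,1/\xi)^d$. For every $N\ge\poly(d,R,1/\eta,1/\xi,\log\frac1\delta)$, with probability at least $1-\delta$, all the empirical averages are within $\xi/2$ of their expectations. This proves the proposition.
\end{proof}

\end{document}
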